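# The Relaxation of Planar Shape Optimization Problems with Neumann Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine all the limits, as measures in position and state value, of the solutions of a linear Neumann problem on arbitrary open subsets of a smooth bounded planar domain. The operator is symmetric and coercive, with bounded measurable coefficients, and there is a single bounded right-hand side. The limits are exactly those solutions of a convex system on a fixed domain whose fluxes are parallel to one measurable line field. This gives the exact relaxation of the shape optimization problem for integral costs depending on the position and the state, with no bound on perimeter, regularity or topology. Smooth Jordan domains give the same infimum as arbitrary open sets, and the condition on the directions cannot be dropped.

## 1 Introduction

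Minimizing sequences in optimal design may develop finer and finer structures. A basic task of the theory is to identify the problem that they solve in the limit, see Pironneau [Pir84] and Bucur and Buttazzo [BB05]. For Dirichlet conditions on the unknown boundary, this was done by Buttazzo and Dal Maso [BDM91]. For mixtures of two non-degenerate conductors, it is the object of the homogenization method [All02]. Under Neumann conditions, arbitrarily close parts of the domain may be insulated from each other, and the limit of the states need not be a function.

We consider, in dimension two, the model problem of Neittaanmäki and Tiba [NT08]:

$$\operatorname*{Min}_{\Omega\subset D\ \text{open}}\ \int_\Omega j(x,y_\Omega(x))\,dx, \tag{1}$$

where $y_\Omega\in H^1(\Omega)$ solves

$$\int_\Omega [A\nabla y_\Omega\cdot\nabla p+a_0y_\Omega p]\,dx=\int_\Omega fp\,dx\qquad\forall p\in H^1(\Omega). \tag{2}$$

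The following hypotheses hold throughout. The set $D\subset\mathbb R^2$ is open, bounded, connected and smooth. The matrix $A(x)$ is symmetric, measurable, bounded and uniformly positive definite. We have $a_0,f\in L^\infty(D)$ and $\operatorname{ess\,inf}a_0>0$. We fix Borel representatives satisfying these bounds everywhere, and $M>0$ with $|f|\le Ma_0$. By the maximum principle, $|y_\Omega|\le M$. The integrand $j$ is measurable in $x$ and continuous in $s$, and $\max_{|s|\le M}|j(\cdot,s)|\in L^1(D)$. It need not be convex.

The aim of [NT08] is to replace (1), (2) by a problem on a fixed domain. This is done there for each smooth $\Omega$, by a controllability argument. We look for a fixed domain problem that also contains the limits of all sequences of shapes, and nothing else.

Put $X=\bar D\times[-M,M]$, $\pi(x,s)=x$ and $q(x,s)=a_0(x)s-f(x)$. A shape and its state are recorded by the measure $\rho_\Omega$ on $X$ given by $\int\phi\,d\rho_\Omega=\int_\Omega\phi(x,y_\Omega)\,dx$.

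Let $\mathcal R$ be the set of measures $\rho\ge0$ on $X$ for which there exist $v\in L^2(\rho;\mathbb R^2)$, a finite measure $\kappa$ on $X$ and a Borel field of unit vectors $\tau(x)$ such that

$$\pi_\#\rho\le dx, \tag{3}$$

$$\int_X(v\cdot\nabla_x\phi+q\phi)\,d\rho+\int_X\partial_s\phi\,d\kappa=0\qquad\forall\phi\in C^1(\mathbb R^3), \tag{4}$$

$$\kappa\ge(A^{-1}v\cdot v)\,\rho, \tag{5}$$

$$v(x,s)\wedge\tau(x)=0\qquad\rho\text{-a.e.} \tag{6}$$

Here $\#$ denotes the image measure and $\wedge$ the determinant. The measure $\rho$ tells how much material near $x$ has the potential $s$, the field $v$ is the flux in this material, and $\kappa$ is the dissipated energy. Condition (6) expresses that currents at different potentials cannot cross in the plane.

Our main result, Theorem 1, is that **$\mathcal R$ is exactly the weak\* closure of the set of all $\rho_\Omega$**. Consequently

$$\inf_{\Omega\subset D\ \text{open}}\int_\Omega j(x,y_\Omega)\,dx=\min_{\rho\in\mathcal R}\int_X j\,d\rho. \tag{7}$$

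For fixed $\tau$, the problem on the right is convex in $(\rho,v\rho,\kappa)$. The main difficulty is to construct shapes from (3)–(6), because $\tau$ is only measurable and mollification destroys (6).

Stability of Neumann problems is known under geometric restrictions. Chenais [Che75] assumes a uniform cone condition. In the plane, Chambolle and Doveri [CD97] bound the length and the number of components of the boundary. Bucur and Varchon [BV00] and Dal Maso, Ebobisse and Ponsiglione [DEP03] bound the number of holes and assume convergence of the areas. Limits of a different form, including multicomponent systems, are obtained for various classes of sequences in [Cor97, MK06]. The approach of [NT08] has been developed for regular level functions in [MT20, Tib22]. We know of no earlier necessary and sufficient description of the limits of unrestricted planar sequences.

The lifting (4) is in the spirit of kinetic formulations [LPT94] and of occupation measures on a given domain [KHL18, KR22]. The convexity of (5) is that of the Benamou–Brenier action [BB00].

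Section 2 proves that (3)–(6) are necessary. Sections 3 and 4 prepare the converse, which is proved in Section 5. Section 6 gives other fixed domain formulations and an example, and some Conclusions follow.

## 2 A Compactness Result

Under (3), $|\int j\,d\rho|$ is bounded by the norm of $j$ in $L^1(D;C([-M,M]))$, a space in which $C(X)$ is dense. Hence, for measures satisfying (3), weak\* convergence implies convergence of the integrals of all integrands of this class. We use this fact without further mention.

**Proposition 1.** *The set $\mathcal R$ contains every $\rho_\Omega$ and is weak\* compact.*

*Proof.* For $\rho_\Omega$, take $v=A\nabla y_\Omega$, $\kappa=(A\nabla y_\Omega\cdot\nabla y_\Omega)\rho_\Omega$ and $\tau$ parallel to $v$. Then (4) is (2) with $p=\phi(x,y_\Omega)$.

Let $(\rho_n,v_n,\kappa_n,\tau_n)$ satisfy (3)–(6). The choice $\phi=s$ bounds $\kappa_n(X)$, and (5) then bounds $\|v_n\|_{L^2(\rho_n)}$. On a subsequence, $\rho_n\to\rho$, $\kappa_n\to\kappa$ and $v_n\rho_n\to m$ weakly\*. For continuous $\xi$ we get $|\int\xi\cdot dm|\le C\|\xi\|_{L^2(\rho)}$, so $m=v\rho$ with $v\in L^2(\rho)$. Conditions (3), (4) pass to the limit, and so do the inequalities

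$$\int\chi\,d\kappa\ge\int\chi\,(2\xi\cdot v-A\xi\cdot\xi)\,d\rho,\qquad 0\le\chi\in C(X),\quad \xi\in C(X;\mathbb R^2). \tag{8}$$

Letting $\xi\to A^{-1}v$ in $L^2(\rho)$ gives (5).

To obtain (6), consider the moments $\sigma_n^k=\pi_\#(s^kv_n\rho_n)$, $k=0,1,\dots$ By (3) and the Cauchy–Schwarz inequality, they converge weakly in $L^2(D;\mathbb R^2)$ to $\sigma^k=\pi_\#(s^kv\rho)$. By (4) with $\phi=s^k\varphi(x)$, their divergences are bounded as measures. By the Arzelà–Ascoli theorem, the divergences converge strongly in the dual of $W_0^{1,\infty}(D)$.

We use the div-curl lemma of Conti, Dolzmann and Müller [CDM11]. It concerns two sequences of vector fields converging weakly in $L^2$, such that the divergences of the first and the curls of the second converge strongly in this dual space. If their scalar products are equi-integrable, then these converge weakly in $L^1$ to the scalar product of the limits.

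Apply this to $\sigma_n^k$ and to $\sigma_n^l$ rotated by a right angle. The products vanish identically, so $\sigma^k\wedge\sigma^l=0$ a.e. for all $k,l$. Let $\tau(x)$ be the direction of the first nonzero $\sigma^k(x)$, and a fixed direction if there is none. All the moments in $s$ of the measure $(v\wedge\tau)\rho$ vanish. Since polynomials are dense in $C([-M,M])$, (6) follows. ∎

## 3 An Uncrossing Result

Fix $(\rho,v,\kappa,\tau)$ satisfying (3)–(6), with $\rho\neq0$. We write $C_0$ for constants depending only on $D,A,a_0,f,M$.

We recall the decomposition theorem of Smirnov [Smi94, Theorem C], see also [PS12, Theorem 5.1]. Let $T$ be a compactly supported vector measure in $\mathbb R^n$ whose divergence is a finite measure. Assume that $T$ is *acyclic*: no nonzero measure $\vartheta T$, with a Borel function $0\le\vartheta\le1$, is divergence free. Then there is a finite measure on Lipschitz curves $\Gamma:[0,1]\to\mathbb R^n$ with respect to which $T$, $|T|$ and $|\operatorname{div}T|$ are the integrals of

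$$\Gamma_\#(\dot\Gamma\,du),\qquad \Gamma_\#(|\dot\Gamma|\,du),\qquad \delta_{\Gamma(0)}+\delta_{\Gamma(1)},$$

respectively. In particular, $\dot\Gamma=|\dot\Gamma|\,\frac{dT}{d|T|}(\Gamma)$ almost everywhere on almost every curve.

The next lemma represents $\rho$ by curves that exchange no flux with each other. The flux $F$ along a curve changes only through the source in its own material.

**Lemma 1.** *Let $L>1$. There are a constant $c_L>0$ and a random curve $\Gamma=(\gamma,s,w,t):[0,1]\to X\times[0,L]^2$, with a deterministic bound on its Lipschitz constant, such that the following holds with $F=c_Le^w$. Almost surely, a.e. in $[0,1]$,*

$$\dot s\ge0,\quad \dot t\ge0,\quad \dot F=q(\gamma,s)F\dot t,\quad A^{-1}(\gamma)\dot\gamma\cdot\dot\gamma\le\dot s\,\dot t,\quad \dot\gamma\wedge\tau(\gamma)=0. \tag{9}$$

*Moreover, there is $\mu\in L^2(\mathbb R^2)$, vanishing outside $D$, such that, for all nonnegative Borel functions $\phi,\varphi$,*

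$$\mathbb E\int_0^1\phi(\gamma,s)F\dot t\,du=\int\phi\,d\rho, \tag{10}$$

$$\mathbb E\,[F(0)+F(1)]\le C_0/L, \tag{11}$$

$$\mathbb E\int_0^1\varphi(\gamma)|\dot\gamma|\,du=\int\varphi\mu\,dx. \tag{12}$$

*Proof.* In the variables $(x,s,w,t)\in\mathbb R^5$, define

$$T=(v\rho,\ \kappa,\ q\rho,\ \rho)\otimes e^{-w}1_{(0,L)^2}\,dw\,dt.$$

By (4),

$$\int\nabla\Phi\cdot dT=\int_X\int_{(0,L)^2}\big[q\,\partial_w(e^{-w}\Phi)+\partial_t(e^{-w}\Phi)\big]\,dw\,dt\,d\rho.$$

Thus $\operatorname{div}T$ is a finite measure and $\int e^w\,d|\operatorname{div}T|\le C_0L$. By (5), $|T|\le C_0(T_s+T_t)$, where $T_s,T_t$ are the components in the directions $s,t$. If $\vartheta T$ is divergence free, testing with $s+t$ gives $\vartheta T=0$. Hence $T$ is acyclic.

Apply Smirnov's theorem and normalize the measure on curves. Let $c_L$ be its original mass divided by $L^2$. The density $dT/d|T|$ satisfies the homogeneous relations corresponding to (9), so the curves satisfy (9). Their lengths are at most $C_0(2M+L)$, and we parametrize them with constant speed. The last component of $T$ gives (10), and the bound on the divergence gives (11). Finally, (12) holds with $\mu\,dx$ a constant multiple of $\pi_\#(|v|\rho)$. This measure has an $L^2$ density by (3). ∎

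The function $\mu$ is a traffic intensity in the sense of [CJS08].

A *mesh* is a subdivision of a large square, containing $\bar D$ in its interior, into finitely many convex polygonal cells. Their boundaries are divided into edges that meet only at vertices. A path is *transversal* if it avoids the vertices, meets the edges at finitely many parameters, all different from $0$ and $1$, and changes side at each of them. Its *itinerary* consists of its initial cell and the sequence of edges that it crosses.

For an edge $e$ with unit normal $n_e$, apply the area formula to the map $(u,x)\mapsto\gamma(u)-x$ on $[0,1]\times e$. Its Jacobian is $|\dot\gamma\cdot n_e|$. Together with Fubini's theorem, this shows that $\gamma$ is almost surely transversal, for almost every small translation of the mesh.

The same formula counts the crossings. If $Z$ is a measurable set of pairs $(\Gamma,u)$, define $\mu_Z\le\mu$ by inserting $1_Z$ in the left side of (12). For almost every translation,

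$$\mathbb E\,\#\{u:\ \gamma(u)\in e,\ (\Gamma,u)\in Z\}=\int_e\mu_Z\,|\tau\cdot n_e|\,d\mathcal H^1. \tag{13}$$

**Proposition 2.** *Let $\Gamma_1,\Gamma_2,\dots$ be independent copies of $\Gamma$. For almost every small translation of a given mesh, the following holds almost surely. For every $N$, there are pairwise disjoint simple transversal paths with the same itineraries as $\gamma_1,\dots,\gamma_N$.*

*Proof.* We first separate different curves. Let $\xi_i$ be independent random vectors, uniform in the disc of radius $h$, and let $k_h$ be the density of $\xi_2-\xi_1$. As in Poincaré's kinematic formula, apply the area formula to $(u,u')\mapsto\gamma_1(u)-\gamma_2(u')$. By (9) and (12), the probability that $\gamma_1+\xi_1$ meets $\gamma_2+\xi_2$ is at most

$$\iint k_h(x-x')\,|(\mu\tau)(x)\wedge(\mu\tau)(x')|\,dx\,dx'\le\|\mu\|_{L^2}\sup_{|\xi|\le2h}\|(\mu\tau)(\cdot+\xi)-\mu\tau\|_{L^2}. \tag{14}$$

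This tends to zero with $h$.

Next we show that, almost surely, the image of $\gamma$ contains no triod, that is, no homeomorphic copy of the letter Y. We adapt the argument for Moore's triod theorem [Moo28]. Let $B_1,B_2,B_3$ be open discs with rational centers and radii and with disjoint closures. Say that a compact set has type $(B_1,B_2,B_3)$ if it contains three paths starting at one point outside the closed discs, the $i$-th path ending in $B_i$ and avoiding the other two closed discs.

Every triod has some type, and each set keeps its type under sufficiently small translations. Three sets of one type cannot be pairwise disjoint, since together with the discs they would yield a planar drawing of $K_{3,3}$. Suppose that the image of $\gamma$ had a given type with positive probability. (This event is analytic, hence measurable.) By (14), three translated copies would then be disjoint and of that type with positive probability, for small $h$. This is impossible, and there are only countably many types.

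A locally connected continuum without triods is a point, an arc or a Jordan curve [Nad92, 8.40]. This therefore applies to the image of $\gamma$.

For fixed $\gamma$, the itinerary is a measurable function of the translation of the mesh, with countably many values. By the Lebesgue density theorem and Fubini's theorem, almost every translation of the mesh has the following property: the probability that $\gamma_i+\xi_i$ is transversal and has the itinerary of $\gamma_i$ tends to one as $h\to0$.

So, for fixed $N$ and with probability tending to one, the itineraries are realized by transversal paths $\tilde\gamma_i$ whose images $K_i$ are disjoint points, arcs or Jordan curves. The existence of such a realization does not depend on $h$. It therefore has probability one.

It remains to make each path simple. Paths that cross no edge can be replaced at the end by tiny segments, so we disregard them. Each remaining $K_i$ meets the edges at finitely many points, and the two subarcs adjacent to such a point lie on opposite sides. Within a cell, the endpoints of different subarcs do not interlace. We can thus replace the subarcs by disjoint polygonal arcs, with the same endpoints on the edges and perpendicular to the edges there.

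This gives disjoint polygonal arcs or Jordan curves $K_i'$, and homeomorphisms $H_i:K_i\to K_i'$ preserving cells and edges. Choose disjoint thin one-sided collars, identified with $K_i'\times[0,1]$, in which every fiber lies in one edge or in one open cell. The paths $u\mapsto(H_i(\tilde\gamma_i(u)),u)$ are simple and disjoint, and they have the required itineraries. ∎

*Remark 1.* Estimate (14) has no rate, so the number of curves must be fixed before they are separated. This is why we retain only their itineraries and rebuild the geometry cell by cell. A discrete relative of (6) is the notion of uncrossed multiflow in a planar graph [CNPS25].

## 4 Two Constructions of Channels

A *channel* is a closed topological disc $B$ whose boundary is piecewise smooth and has no cusps. It is equipped with two disjoint boundary segments $I^-,I^+$, its *ports*, and with a *unit flow* $\beta\in L^2(B;\mathbb R^2)$. This means that

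$$\int_B\beta\cdot\nabla p\,dx=\langle p\rangle_{I^+}-\langle p\rangle_{I^-}\qquad\forall p\in H^1(B), \tag{15}$$

where the brackets denote mean values. The *energy* of the channel is $\int_B|\beta|^2$.

Write $\operatorname{curl}\psi=(\partial_2\psi,-\partial_1\psi)$. If $\psi\in H^1(B)$ equals $0$ on one lateral arc, equals $1$ on the other, and is affine on the ports, then one of $\pm\operatorname{curl}\psi$ is a unit flow. Channels can be reversed and put in series. A bi-Lipschitz change of variables transports (15) and changes the energy by a bounded factor.

**Lemma 2.** *Let $P$ be a triangle or a rectangle, and let $I_1,\dots,I_n$ be disjoint closed segments in $\partial P$ avoiding the corners. Suppose that some of them are paired and that no two pairs interlace. Then $P$ contains disjoint channels, one joining each pair and one leading from each unpaired segment to an interior port. They meet $\partial P$ only in the given segments, and their total energy is at most*

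$$C\operatorname{diam}(P)\sum_i|I_i|^{-1}.$$

*The constant depends only on a lower bound for the ratio of the inradius of $P$ to its diameter.*

*Proof.* We may assume that $P$ has diameter one and that the origin is the center of a largest inscribed disc. The map $(x,r)\mapsto(1-r/2)x$ is bi-Lipschitz from $\partial P\times[0,1]$ onto the closure of $P\setminus\frac12P$. We use arclength on $\partial P$, starting at a corner.

There is a half-disc in $P$, with radius bounded below, centered at the midpoint of a longest side. On its diameter choose disjoint segments $I_i'$ of length $c/n$, in the same order as the $I_i$. Join $I_i\times\{0\}$ to $I_i'\times\{1\}$ by a trapezoid. These trapezoids are disjoint. On each of them take $\psi$ affine on every section $r=\text{const}$. The energy is at most

$$C\int_0^1\frac{dr}{(1-r)|I_i|+r|I_i'|}\le C(|I_i|^{-1}+n).$$

Inside $\frac12P$, join the paired segments $\frac12I_i'$ by half-annuli, with $\psi$ affine in the radius. They are disjoint because the pairs do not interlace, and each has energy at most $Cn$. We conclude by $n^2\le\sum|I_i|\sum|I_i|^{-1}\le C\sum|I_i|^{-1}$. ∎

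The second construction raises the resistance of a straight channel to a prescribed value. It will produce the excess of dissipation allowed by (5).

**Lemma 3.** *Let $P=[0,l]\times[0,\omega]$ with $l\ge4\omega$, let $F>0$ and $\Delta\ge0$, and put*

$$\operatorname{Res}(P)=\omega^{-2}\int_PA^{-1}e_1\cdot e_1\,dx.$$

*After removing a possibly empty triangular notch from the part $\omega\le x_1\le3\omega$, one obtains a channel with ports $\{x_1=0\}$ and $\{x_1=l\}$ which has the following property. It carries a unit flow $\beta$ and an $H^1$ function $z$, with $0\le z\le\Delta$, equal to $0$ on the first port and to $\Delta$ on the second, such that*

$$\|F\beta-A\nabla z\|_{L^2}^2\le C_0F^2+C_0F\,\big(F\operatorname{Res}(P)-\Delta\big)_+. \tag{16}$$

*Proof.* By scaling, let $\omega=1$. For $0<d\le1$, put $P_d=\{x\in P:\ x_2\le d+|x_1-2|\}$. Let $\zeta$ minimize $\int_{P_d}A\nabla\zeta\cdot\nabla\zeta$ with the values $0$ and $1$ on the ports, and let $c(d)>0$ be the minimum. Then $0\le\zeta\le1$.

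The function $c$ is continuous on $(0,1]$. Indeed, the polygons $P_d$ have locally uniformly bounded extension operators, and their characteristic functions depend continuously on $d$ almost everywhere. Extending a fixed minimizer gives upper semicontinuity. Weak compactness of the extended minimizers gives lower semicontinuity.

Testing with functions of $x_1$ alone gives

$$c(d)\le C_0\Big(\int_1^3\frac{dx_1}{d+|x_1-2|}\Big)^{-1}\longrightarrow0\qquad(d\to0).$$

For $d=1$, we have $1=\int_P\partial_1\zeta\le(\operatorname{Res}(P)\,c(1))^{1/2}$. If $\Delta c(1)>F$, choose $d$ so that $\Delta c(d)=F$. Otherwise take $d=1$. In both cases, with $c=c(d)$ and $z=\Delta\zeta$,

$$\|Fc^{-1}A\nabla\zeta-A\nabla z\|_{L^2}^2\le C_0\,c\,(F/c-\Delta)^2\le C_0F\big(F\operatorname{Res}(P)-\Delta\big)_+.$$

It remains to make the flux uniform on the ports. We have $c^{-1}A\nabla\zeta=\operatorname{curl}\psi$, with $\psi=0$ on the lower boundary and $\psi=1$ on the upper one. Since $\zeta$ is constant on each port,

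$$\int_{P_d}A^{-1}\operatorname{curl}\psi\cdot\operatorname{curl}\varphi\,dx=0$$

for every $\varphi\in H^1(P_d)$ vanishing on these two lateral arcs. Truncation gives $0\le\psi\le1$.

Let $\chi=(1-x_1)_++(x_1-l+1)_+$. The choice $\varphi=\chi^2(\psi-x_2)$ gives $\int\chi^2|\nabla\psi|^2\le C_0$. Therefore $\beta=\operatorname{curl}(\psi+\chi(x_2-\psi))$ is a unit flow with $\|\beta-\operatorname{curl}\psi\|_{L^2}\le C_0$. This proves (16). ∎

## 5 A Density Result

**Theorem 1.** *Under the hypotheses of Section 1, $\mathcal R$ is the weak\* closure of $\{\rho_\Omega:\ \Omega\subset D\text{ open}\}$. Moreover, every $\rho\in\mathcal R$ is the limit of a sequence $\rho_{\Omega_n}$ in which each $\Omega_n\Subset D$ is the interior of a smooth Jordan curve.*

*Proof.* By Proposition 1, only the last assertion has to be proved. Small discs treat $\rho=0$. For $\rho\ne0$, fix $L>1$ and apply Lemma 1. We shall thicken a large sample of the curves into disjoint channels and construct an approximate solution of (2) on their union.

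The parameters are chosen in this order: $L$, a small $\delta>0$, a number $\varepsilon>0$ small in terms of $L$ and $\delta$, a mesh, and the sample size $N$. Constants $C$ may depend on $L$ and on $(\rho,v,\kappa)$, and constants $C_\delta$ may also depend on $\delta$. Neither depends on $\varepsilon$, on the mesh or on $N$.

*Step 1. The mesh.* Divide $[0,1]$ into at most $C_\delta$ equal intervals, on each of which $\Gamma$ has length at most $\delta$. Their endpoints, including $0$ and $1$, are the *division points*.

Put $a(u)=\int_0^u|\dot\gamma|$. For $r\in\{1,\frac12,\frac13,\dots\}$, call $u$ *$r$-straight* if $\dot\gamma(u)\ne0$ and if every $u'$ with $|a(u')-a(u)|\le r$ is different from the division points and satisfies

$$\Big|\gamma(u')-\gamma(u)-(a(u')-a(u))\frac{\dot\gamma(u)}{|\dot\gamma(u)|}\Big|\le\frac14|a(u')-a(u)|.$$

Almost every $u$ with $\dot\gamma(u)\ne0$ is $r$-straight for small $r$. Hence the intensity $\mu_r$ of the parameters that are not $r$-straight decreases to zero a.e. as $r\to0$.

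Given $r$ and a point $x_R\in D$, denote values at $x_R$ by the subscript $R$, and set

$$\Theta_R=|\mu-\mu_R|^2+\mu_r^2+\mu^2|\tau\wedge\tau_R|^2+(1+\mu)|A-A_R|+|a_0-a_{0,R}|+|f-f_R|.$$

Let $\nu$ be the law of $\gamma(0)$. Consider closed rectangles $R\subset D$ containing $x_R$, of length $\ell\le\min(\delta,r/2)$ in the direction $\tau_R$ and of width $b=\delta^2\ell$. Call $R$ *good* if

$$\ell^{-2}\int_R\Theta_R\,dx+\ell^{-1}\int_{\partial R}\Theta_R\,d\mathcal H^1+\ell^{-1}\nu(R)<\varepsilon^2. \tag{17}$$

Average the left side over the centers of $R$ lying in the disc of radius $b/2$ around $x_R$. By the differentiation theorems, for almost every $x_R$ this average has upper limit at most $C_\delta\,\mu_r(x_R)^2$ as $\ell\to0$. Choosing first $r$ and then $\ell$ small, we find a set of good centers of positive measure. We use only centers that are density points of this set.

By Vitali's theorem, finitely many disjoint rectangles of this kind leave a remainder in $D$ on which the integral of $1+\mu^2$ is less than $\delta$. A large square with these rectangles removed is a polygonal region without acute angles. Such a region has a triangulation whose angles are bounded below by an absolute constant [Rup95]. Midpoint subdivision preserves the angles and makes every edge shorter than a prescribed $h$.

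Take $h$ so small that:

- each rectangle has $b>h$ and is at distance greater than $4h$ from $\partial D$;
- the integral of $1+\mu^2$ over the points of $D$ within distance $h$ of the triangles is still less than $\delta$;
- for at least half of the translations of length less than $h$, all the rectangles remain good.

The edges meeting a disc of radius $h$ satisfy $\sum|e|^2\le Ch^2$, by the bound on the angles. Thus the average of $\sum_e|e|\int_e\mu^2$ over these translations is at most $C\delta$.

We can therefore fix a translation for which Proposition 2 and the finitely many instances of (13) used below are valid, all the rectangles are good, and

$$|D\cap W|<\delta,\qquad\sum_e|e|\int_e\mu^2\,d\mathcal H^1\le C\delta,\qquad\sum_RK_R^2|R|\le C. \tag{18}$$

Here $W$ is the union of the triangles and $K_R=1+\mu_R$. The last bound follows from (17) and $\mu\in L^2$.

*Step 2. The sample.* Fix a realization of $\Gamma_1,\Gamma_2,\dots$ satisfying Proposition 2 and the strong law of large numbers for the countably many averages that we use. All the estimates below are for sufficiently large $N$.

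Cut $\Gamma_1,\dots,\Gamma_N$ at the division points and at the crossings of the edges. For a resulting *piece* $k$, we use the following notation:

- $F_k$ and $F_k^+$ are the initial and final values of $F/N$;
- $s_k$ is the initial value of $s$;
- $\Delta s_k$ and $\Delta t_k$ are the increments of $s$ and $t$;
- $V_k=N^{-1}\int_kF\dot t\,du$ is the area that the piece should receive.

The number of pieces is $O(N)$ for the fixed mesh. By (3), (9) and (10),

$$\begin{gathered}F_k\le C/N,\qquad |F_k^+-F_k|\le C\delta F_k,\qquad \sum_kF_k\Delta s_k\le C,\\ \sum_{k\subset R}V_k\le(1+\delta)|R|,\qquad\sum_{k\subset W}V_k\le\delta.\end{gathered} \tag{19}$$

On an edge $e$ crossed $N_e$ times, choose $N_e$ disjoint ports of length $|e|/(4N_e)$. Let them avoid the vertices, and also the points of the long sides of each $R$ at distance $b$ from its corners. Assign them to the crossings in the order given by the simple paths of Proposition 2. In every cell, the ports are then partially paired without interlacing. By (13),

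$$\sum_{I\subset e}|I|^{-1}=\frac{4N_e^2}{|e|}\le N^2\Big(4\int_e\mu^2|\tau\cdot n_e|^2\,d\mathcal H^1+o(1)\Big). \tag{20}$$

Apply Lemma 2 in every triangle. By (18) and (20), the resulting channels have total energy at most $C\delta N^2$.

Now fix a rectangle, with coordinates in which $R=[0,\ell]\times[0,b]$. By (13), (17) and (20):

- its short sides carry at most $CK_RbN$ ports, with $\sum|I|^{-1}\le CK_R^2bN^2$;
- its long sides carry at most $C\varepsilon\ell N$ ports, with $\sum|I|^{-1}\le C\varepsilon^2\ell N^2$.

A *passage* is a maximal portion of a sampled curve lying over $R$. It is *direct* if it consists of one piece, joins the two short sides, and satisfies $\int|A(\gamma)-A_R||\dot\gamma|\,du\le\delta\ell$. We claim that at most $C_\delta\varepsilon\ell N$ passages are not direct.

The passages without ports are controlled by $\nu(R)$. Those with a port on a long side have just been counted. Consider the crossings of $\partial R$ that are not $r$-straight, or at which $|\dot\gamma\wedge\tau_R|>|\dot\gamma|/2$. By (13), their number is at most

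$$N\int_{\partial R}(\mu_r+2\mu|\tau\wedge\tau_R|)\,d\mathcal H^1+o(N)\le C\varepsilon\ell N.$$

Follow any other passage into $R$ from a port on a short side. After a length $a\le r$, its distance from that side is at least $(\sqrt3/2-1/4)a>a/2$. Since $2\ell\le r$, it reaches the opposite side without meeting a division point. Finally, by (12) and (17), the integral condition fails for at most $2\varepsilon^2\ell N/\delta$ passages. This proves the claim.

*Step 3. The channels in a rectangle.* Split $R$ into two end squares of side $b$, two margins of height $\delta b$ along the remaining parts of the long sides, and the core between them.

Call the ports on the right square *right ports*, and all the others *left ports*. Order each family along $\partial R$, starting from $(\ell-b,0)$. Lead the left ports of each margin, without interlacing, to new ports on its common side with the left square. Let these new ports have equal lengths and fill half of that side. This preserves the order of the left ports.

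The passages joining a left port to a right port occur in the same order in both families. They cut each family into groups, possibly empty, and every other pair of ports lies within one group.

Draw horizontal lines through the core, from bottom to top, as follows. Draw one for each port of the first left group, then one for each port of the first right group, then one for the first left-to-right passage. Continue in the same way with the next groups. Finally, draw one line for each passage without ports.

In the left square, connect each left port to its line, and connect two lines of a right group whenever their ports are paired. Do the symmetric thing in the right square. These connections do not interlace, and each passage is now represented by a route using one or two lines.

If a passage has $m$ pieces, replace one of its lines by a zigzag of $2m-1$ adjacent lines. Assign the pieces, in the order of travel, to the first $m$ of them. The connections still do not interlace.

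A direct passage has exactly one line. All the other lines are called *exceptional*. Since $m\le C_\delta$, there are at most $C_\delta\varepsilon\ell N$ of them. For small $\varepsilon$, the total number $n$ of lines is at most $C_1K_RbN$, where $C_1$ is a constant of type $C$.

Put $\omega_0=\delta/(C_1K_RN)$, so that $n\omega_0\le\delta b$. Replace each unassigned line by a strip of width $\omega_0$, and the line of piece $k$ by a strip of width

$$\omega_k=\omega_0+(1-5\delta)V_k/\ell.$$

By (19), the widths add up to less than $(1-3\delta)b$. So the strips fit in the core, in the given order, with gaps between them. A strip of width $\omega$ carries the unit flow $\pm e_1/\omega$, whose energy is at most $\ell/\omega$.

Realize the connections in the margins and in the end squares by Lemma 2. Their energy, together with that of the exceptional strips, is at most

$$Cb\,\big(K_R^2bN^2+n/\omega_0\big)+C_\delta\,\varepsilon K_R\ell^2N^2\le C\delta K_R^2|R|N^2. \tag{21}$$

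Here we used $b^2/\delta=\delta|R|$ and took $\varepsilon$ small, independently of $R$.

Put the channels of all the cells in series. Each sampled curve that visits a rectangle gives one long channel, and these channels are disjoint. Discard the other curves.

The channels lie within distance $h$ of $\bar D$. In a tubular neighborhood of $\partial D$, compress the outward signed distance affinely from $[-2h,h]$ onto $[-2h,-h]$. For small $h$, this map has bounded bi-Lipschitz constant. It fixes the rectangles and moves all the channels into a compact subset of $D$. The energy bounds are preserved up to a constant. At the free ends, the means in (15) may become weighted means, which will not matter.

*Step 4. The resistance of the strips.* Divide the strip of a piece $k$, in the direction of travel, into a rectangle $P_k'$ of length $4\omega_k$ and the remaining rectangle $P_k$. Let $S_k$ be $P_k$ without its initial part of length $4\omega_k$. Sums involving these sets run over the pieces lying in rectangles. We show that

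$$\sum_kF_k\big(F_k\operatorname{Res}(P_k)-\Delta s_k\big)_+\le C\delta. \tag{22}$$

The exceptional strips contribute at most $C\delta$, by (18), (19) and (21).

Let $k$ be a direct passage and put $\alpha=A_R^{-1}e_1\cdot e_1$. Its endpoints differ by $\pm\ell e_1$, up to an error at most $b$. By the definition of a direct passage and by (9),

$$\sqrt\alpha\,\ell\le\int_k(A^{-1}\dot\gamma\cdot\dot\gamma)^{1/2}\,du+C\delta\ell\le(\Delta s_k\,\Delta t_k)^{1/2}+C\delta\ell.$$

Also $\omega_k\ell\ge(1-5\delta)e^{-\delta}F_k\Delta t_k$. Together these give $F_k\alpha\ell/\omega_k\le(1+C\delta)\Delta s_k$. Since $F_k/\omega_k\le CK_R/\delta$, we obtain

$$F_k\big(F_k\operatorname{Res}(P_k)-\Delta s_k\big)_+\le C\delta F_k\Delta s_k+CK_R^2\delta^{-2}\int_{P_k}|A-A_R|\,dx.$$

Summing and using (17)–(19) proves (22). In particular, $\sum_kF_k^2\operatorname{Res}(P_k)\le C$.

*Step 5. An approximate solution.* Let $s_k^-$ be the final value of $s$ on the last earlier piece of the same curve that lies in a rectangle. If there is none, put $s_k^-=s_k$. By (9), $s_k^-\le s_k$.

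Apply Lemma 3 with $F=F_k$ twice: in $P_k'$ with $\Delta=s_k-s_k^-$, and in $P_k$ with $\Delta=\Delta s_k$. Let $\mathcal B$ be the union of the long channels after the notches are removed. The parts of $\mathcal B$ outside all the $P_k'\cup P_k$ are called *connectors*.

Adding constants to the functions of Lemma 3, we get a function $z$ that goes from $s_k^-$ to $s_k$ on $P_k'$, and from $s_k$ to $s_k+\Delta s_k$ on $P_k$. Extend it by the matching constants on the connectors. Then $z\in H^1(\mathcal B)$ and $|z|\le M$.

With $\beta$ the local unit flow in the direction of travel, define a field $\sigma$ as follows:

- on $P_k'$ and $P_k$, take $F_k\beta$;
- on the connector following $P_k$, take $F_k^+\beta$;
- on the first connector of a curve, take $N^{-1}F(0)\beta$.

On $S_k$, add the field $(F_k^+-F_k)\chi_k\mathbf e/\omega_k$. Here $\mathbf e=\pm e_1$ is the direction of travel, and $\chi_k$ increases affinely from $0$ to $1$ along $S_k$.

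We have

$$\|\sigma-A\nabla z\|_{L^2(\mathcal B)}^2\le C\delta. \tag{23}$$

Indeed, the connectors contribute $C\delta$, because their energy is at most $C\delta N^2$ and the fluxes are at most $C/N$. By (16) and (22), the fields of Lemma 3 contribute $C\delta+O(1/N)$, since $\operatorname{Res}(P_k')\le C_0$. By (19), the added fields contribute at most $C\delta^2\sum F_k^2\operatorname{Res}(P_k)\le C\delta^2$.

The length of $S_k$ lies between $\ell-10b$ and $\ell$. From the choice of the widths and from (18), (19),

$$\sum_k\big||S_k|-V_k\big|+\Big|\mathcal B\setminus\bigcup_kS_k\Big|\le C\delta. \tag{24}$$

Let $p\in H^1(\mathcal B)$ be bounded. We use (15) on every part of the channels, together with

$$\omega_k^{-1}\int_{S_k}\chi_k\,\mathbf e\cdot\nabla p\,dx=\langle p\rangle_{\text{exit of }S_k}-\langle p\rangle_{S_k}.$$

The port terms cancel, except at the free ends and at the entrances of the $P_k'$. The jump at such an entrance is the change of $F/N$ along the intervening pieces in $W$. By (9) and (19), $\sum_{k\subset W}|F_k^+-F_k|\le C\delta$. Using (11) for the free ends, we obtain

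$$\Big|\int_{\mathcal B}\sigma\cdot\nabla p\,dx+\sum_k(F_k^+-F_k)\langle p\rangle_{S_k}\Big|\le(C_0/L+C\delta)\|p\|_\infty.$$

For a piece in $R$, put $q_k=q(x_R,s_k)$. Then $|q(\gamma,s)-q_k|\le C(\Theta_R(\gamma)+\delta)$ on the piece, and $|q(x,z)-q_k|\le C(\Theta_R(x)+\delta)$ on $S_k$. Since $F_k^+-F_k=N^{-1}\int_kqF\dot t\,du$, relations (3), (10) and (17) give

$$\sum_k|F_k^+-F_k-q_kV_k|+\sum_k\int_{S_k}|q(x,z)-q_k|\,dx\le C\delta.$$

Combining the last two estimates with (24), we get

$$\Big|\int_{\mathcal B}[\sigma\cdot\nabla p+q(x,z)p]\,dx\Big|\le(C_0/L+C\delta)\|p\|_\infty. \tag{25}$$

*Step 6. The Jordan domain.* The set $\mathcal B$ is a finite union of disjoint closed discs, each a bi-Lipschitz image of a Lipschitz domain. Extend $z$ to $H^1(\mathbb R^2)$ with $|z|\le M$, and extend $\sigma$ by zero.

Join the discs in a tree pattern by polygonal arcs in $D$. The result is a compact connected set with connected complement. The level curves of its exterior Riemann map bound smooth Jordan domains decreasing to it. (If $\mathcal B$ is empty, use small discs.) Choose one of them, $\Omega\Subset D$, with

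$$\int_{\Omega\setminus\mathcal B}(1+|\nabla z|^2)\,dx\le\delta.$$

Then (23)–(25) hold with $\Omega$ in place of $\mathcal B$.

We compare $z$ with the true state by the argument of Prager and Synge [PS47], whose constants do not depend on the geometry. For $p=y_\Omega-z$, we have $|p|\le2M$, and (2) gives

$$\int_\Omega[A\nabla p\cdot\nabla p+a_0p^2]\,dx=\int_\Omega(\sigma-A\nabla z)\cdot\nabla p\,dx-\int_\Omega[\sigma\cdot\nabla p+q(x,z)p]\,dx.$$

Therefore $\|y_\Omega-z\|_{H^1(\Omega)}^2\le C_0/L+C\delta$.

Let $\phi$ be $1$-Lipschitz on $X$, with $|\phi|\le1$. By (24), $\int_\Omega\phi(x,z)\,dx$ differs by at most $C\delta$ from $\sum_R\sum_{k\subset R}V_k\phi(x_R,s_k)$. By (19), this sum differs by at most $C\delta$ from

$$\frac1N\sum_{i=1}^N\int_{\Gamma_i}\phi(\gamma,s)F\,dt.$$

By (10) and the law of large numbers, the last expression tends to $\int\phi\,d\rho$, uniformly over this compact family of functions $\phi$. Hence

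$$\Big|\int\phi\,d\rho_\Omega-\int\phi\,d\rho\Big|\le C_0L^{-1/2}+C\delta^{1/2}.$$

Choosing first $L$ large and then $\delta$ small ends the proof. ∎

*Remark 2.* Theorem 1 does not conflict with the stability results of [BV00, DEP03] for domains with few holes. Those results require the areas to converge to the area of the limit in the complementary Hausdorff topology. Our sequences need not have this property.

## 6 Equivalent Fixed Domain Formulations

The optimal value can also be written without measures. One formula uses the line field as the only design variable. Another uses a level function $g$, as in [NT08], with a smoothed Heaviside function placed in the coefficients.

Fix a smooth increasing function $H:\mathbb R\to(0,1)$ with limits $0$ and $1$ at $-\infty$ and $+\infty$, and an exponent $k\ge1$. For $g\in C(\bar D)$, let $y_g\in H^1(D)$ solve

$$\int_D\big[H(g)^kA\nabla y_g\cdot\nabla p+H(g)(a_0y_g-f)p\big]\,dx=0\qquad\forall p\in H^1(D). \tag{26}$$

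**Theorem 2.** *Under the hypotheses of Section 1, equality (7) holds. The minimizers on its right side are exactly the weak\* limits of the measures $\rho_{\Omega_n}$ along minimizing sequences of (1). The common value equals the infimum over smooth Jordan domains $\Omega\Subset D$, and also each of*

$$\min_\tau\ \sup_{\substack{\phi\in C^1(\mathbb R^3)\\ \partial_s\phi>0\text{ on }X}}\ \int_D\min\Big\{0,\ \min_{|s|\le M}\Big[j+q\phi-\frac{(\tau\cdot\nabla_x\phi)^2}{4(A^{-1}\tau\cdot\tau)\,\partial_s\phi}\Big]\Big\}\,dx, \tag{27}$$

$$\inf_{g\in C(\bar D)}\int_DH(g)\,j(x,y_g)\,dx. \tag{28}$$

*In (27), $\tau$ ranges over the Borel fields of unit vectors.*

*Proof.* The assertions preceding (27) follow from Theorem 1, because $\rho\mapsto\int j\,d\rho$ is continuous on the compact set $\mathcal R$.

Fix $\tau$. The triples $(\rho,v\rho,\kappa)$ satisfying (3), (5), (6) form a convex set, by (8). On this set, let $\mathcal L_\phi$ be the sum of $\int j\,d\rho$ and the left side of (4). It is affine and weak\* continuous in the triple, and affine in $\phi$. For $\phi=s$, its sublevel sets are compact. This follows as in Proposition 1, the relations $\sigma^l\wedge\tau=0$ being weakly closed in $L^2$.

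The lop-sided minimax theorem [AE84, Ch. 6, Sect. 2] states that $\min\sup=\sup\inf$ for a convex-concave function that is lower semicontinuous in the convex variable and has compact sublevel sets for one value of the other variable. Thus the minimal cost for the given $\tau$ is $\sup_\phi\inf\mathcal L_\phi$.

This infimum is $-\infty$ unless $\partial_s\phi\ge0$ on $X$. Since $\mathcal L_{\phi+\varepsilon s}\ge\mathcal L_\phi-C_0\varepsilon$, we may restrict the supremum to $\partial_s\phi>0$. Minimizing successively in $\kappa$, in $v\in\mathbb R\tau$ and in $\rho$, with a measurable choice of the minimizing $s$, gives the integral in (27). The minimum over $\tau$ is attained at a line field of a minimizer in (7).

For (28), put $\rho=(x,y_g)_\#(H(g)\,dx)$, and

$$v=H(g)^{k-1}A\nabla y_g,\qquad\kappa=H(g)^{k-1}(A\nabla y_g\cdot\nabla y_g)\,\rho.$$

These satisfy (3)–(6), so (28) is at least the minimum in (7).

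Conversely, let $\Omega\Subset D$ be smooth, and let $\tilde y\in H^1(D)$ extend $y_\Omega$. Let $g_n$ be $n$ times the signed distance to $\partial\Omega$, positive inside. With $H_n=H(g_n)$ and $p=y_{g_n}-\tilde y$, we have

$$\int_D[H_n^kA\nabla p\cdot\nabla p+H_na_0p^2]\,dx=\int_D\big[(1_\Omega-H_n^k)A\nabla\tilde y\cdot\nabla p+(1_\Omega-H_n)q(x,\tilde y)p\big]\,dx.$$

The functions $(1_\Omega-H_n^k)^2/H_n^k$ and $(1_\Omega-H_n)^2/H_n$ are uniformly bounded and tend to zero a.e. By the Cauchy–Schwarz inequality, the left side tends to zero. The corresponding measures therefore converge to $\rho_\Omega$, and the costs converge too. ∎

*Remark 3.* No limit in the smoothing $H$ is needed in (28). A constraint $|\Omega|\le V$, with $V>0$, may also be imposed in (7), where it becomes $\rho(X)\le V$. Indeed, one applies Theorem 1 to $c\rho\in\mathcal R$ and lets $c\uparrow1$.

We finally show that (6) affects the optimal value, even for the convex integrands considered in [NT08].

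**Proposition 3.** *There are data with $A=I$, $a_0=1$ and $j$ convex in $s$ for which $\mathcal R$ is not convex, and the infimum in (1) is strictly larger than the minimum of $\int j\,d\rho$ under (3)–(5) alone.*

*Proof.* Let $D$ be the disc of radius $2$ centered at the origin. For small $d>0$, put

$$Q=(-d,d)^2,\qquad E_1=\{d<|x_1|<1,\ |x_2|<d\},\qquad E_2=\{d<|x_2|<1,\ |x_1|<d\}.$$

Let $f=3+x_1$ on $E_1$, $f=-3-x_2$ on $E_2$, and $f=0$ elsewhere, with $M=4$. Let $\vartheta=\frac12$ on $(-d,d)$ and $\vartheta=1$ elsewhere, and solve

$$-(\vartheta Y')'+\vartheta Y=(3+t)1_{\{|t|>d\}}\quad\text{in }(-1,1),\qquad Y'(\pm1)=0.$$

As $d\to0$, $Y$ converges uniformly to $3+t-\sinh t/\cosh1$. In particular, $Y>1$ for small $d$. Define

$$j=\begin{cases}(s-Y(x_1))^2-1&\text{on }E_1,\\ (s+Y(x_2))^2-1&\text{on }E_2,\\ 0&\text{on }Q,\\ 1&\text{elsewhere.}\end{cases}$$

Under (3), the cost is at least $-|E_1\cup E_2|$.

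Let $\rho_1$ be the measure $\vartheta(x_1)\,dx$ on $E_1\cup Q$, lifted to the graph of $Y(x_1)$. Let $\rho_2$ be $\vartheta(x_2)\,dx$ on $E_2\cup Q$, lifted to the graph of $-Y(x_2)$. Both belong to $\mathcal R$. Their sum satisfies (3)–(5) and attains the lower bound.

Suppose that some $\rho\in\mathcal R$ attains it. Then $\rho=\rho_i$ over $E_i$, and $\rho$ vanishes outside the cross. Take a smooth nondecreasing $\alpha(s)$, equal to $0$ for $s\le-1$ and to $1$ for $s\ge1$. The fields

$$\sigma_1=\pi_\#(\alpha v\rho),\qquad\sigma_2=\pi_\#((1-\alpha)v\rho)$$

are in $L^2$ and parallel to $\tau$. They are supported in the horizontal bar and in the vertical bar, respectively.

Since $\int_{E_1}(Y-f)\,dx=O(d^2)$ and $|Q|=4d^2$, the choice $\phi=\alpha$ in (4) gives $\int\alpha'\,d\kappa=O(d^2)$. The choice $\phi=\alpha(s)\varphi(x)$ then shows that $\operatorname{div}\sigma_1=(Y-f)1_{E_1}$, up to a measure of total variation $O(d^2)$. Thus $\operatorname{div}\sigma_1$ has integral at least $cd$ on $\{x_1<-2d\}$, with $c>0$ independent of $d$. Its total variation on $\{|x_1|\le2d\}$ is $O(d^2)$.

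One can remove a divergence free part of $\sigma_1$, without cancellation, so that the rest is acyclic [PS12, Proposition 3.8]. For small $d$, Smirnov's theorem then gives a family of curves of positive measure joining $\{x_1<-2d\}$ to $\{x_1>2d\}$ within the horizontal bar. In the same way, $\sigma_2$ gives a family crossing the vertical bar.

Each curve of the first family meets each curve of the second, even after translations shorter than $d/4$. But both families are tangent to $\tau$ and have intensities bounded by $|\sigma_1|+|\sigma_2|\in L^2$. This contradicts estimate (14). As the minimum in (7) is attained, it is strictly larger than $-|E_1\cup E_2|$.

Finally, if $\frac12(\rho_1+\rho_2)$ belonged to $\mathcal R$, then so would $\rho_1+\rho_2$, by the homogeneity of (4)–(6). Hence $\mathcal R$ is not convex. ∎

## 7 Conclusions

In the plane, and under the hypotheses of Section 1, the shape optimization problem (1), (2) relaxes exactly to the minimization of $\int j\,d\rho$ subject to (3)–(6). This fixed domain problem always has a solution, and each of its solutions is approached by smooth domains without holes. Its nonconvexity is confined to the choice of one line field.

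The proof uses a single state equation with a bounded right-hand side, and a cost that does not depend on $\nabla y$. Inclusion constraints $E\subset\Omega$ and boundary observations, which are also mentioned in [NT08], are not covered. Neither is the convergence of the particular penalized system proposed there. The construction gives no rate in terms of the length of $\partial\Omega$.
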